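\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Talagrand's inequality for U-processes of growing order\\ indexed by arbitrary classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a two-sided version of Talagrand's inequality for the supremum of a U-process of order $m$ based on $N$ observations. The index class need only be uniformly bounded, all constants are absolute, and the sub-Gaussian term has the optimal constant. This improves on an inequality of Minsker and Yao, which covers the upper tail for Euclidean classes and orders $m\lesssim\sqrt N$.

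The inequality is centered at the expected supremum for a slightly different sample size. We show that this is unavoidable: for $m\gg\sqrt N$ the supremum need not concentrate around its own mean, although it does so for most values of $N$. As an application, we obtain data-driven error bounds for subsampled ensembles in any separable Banach space.
\end{abstract}

\section{Introduction}

Talagrand's inequality says that the supremum of a bounded empirical process stays close to its expectation, whatever the index class may be. The fluctuations are governed by a variance parameter, which comes with the optimal constant in the versions due to \citet{Bou} and \citet{KR}. This paper is about the corresponding statement for U-processes whose order grows with the sample size. Such processes describe random forests and other subsampled ensembles \citep{SCK}, as well as symmetric versions of the median of means \citep{Min}.

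Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on a measurable space $S$, and let $\cH$ be a countable class of measurable symmetric kernels $h:S^m\to[-1,1]$. For $n\ge m$, put
\[
U_n(h)=\binom nm^{-1}\sum_{J\subseteq\{1,\ldots,n\},\,|J|=m}h(X_j,\,j\in J),\qquad
Z_n=\sup_{h\in\cH}|U_n(h)-\E h|.
\]
We ask the following question: \emph{does $Z_N$ obey a Talagrand inequality with constants free of $m$, if nothing else is assumed about $\cH$?}

Two classical tools apply in this generality. At confidence level $1-e^{-t}$, the bounded differences inequality gives deviations of order $m\sqrt{t/N}$ \citep[see][]{MP}. This exceeds the natural scale $\sqrt{tm/N}$ by a factor $\sqrt m$, and it is vacuous for $m\gg\sqrt N$. The averaging argument of \citet{H63} replaces the U-process by an empirical process of $N/m$ disjoint blocks. It has the right scale, but it gives only an upper bound, and it inflates both the expectation and the variance.

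Finer inequalities were proved by \citet{Arc} and \citet{Ada}, with constants that depend on $m$, and by \citet{CLV} for $m=2$. For growing $m$, \citet{Mau} and \citet{Min} treated a single kernel. Finite classes were studied by \citet{SCK} and by \citet{RS}, who reach orders $m$ within a logarithmic factor of $N$. The closest work is that of \citet{MY}, who obtained a Bousquet-type bound for Euclidean classes by chaining each term of Hoeffding's decomposition.

\subsection{Preview of the main results}

Let $h^{(1)}(x)=\E h(x,X_2,\ldots,X_m)-\E h$. The H\'ajek projection and its variance parameter are
\[
L_n(h)=\frac mn\sum_{i=1}^nh^{(1)}(X_i),\qquad \sigma^2=\sup_{h\in\cH}\var\big(h^{(1)}(X_1)\big).
\]
Call $\cH$ \emph{Euclidean} with exponent $V\ge1$ and constant $A\ge e$ if its $\delta$-covering numbers in $L_2(Q)$ are at most $(A/\delta)^V$ for all $\delta\in(0,1]$ and all probability measures $Q$. For such a class, and under the condition $\max(V,t)\,m^2\le cN$, Theorem 2 of \citet{MY} states that
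\begin{equation}\label{eq:MY}
Z_N\le(1+\eps)\,\E\sup_{h\in\cH}|L_N(h)|+\sqrt{m\sigma^2}\sqrt{\frac{2tm}N}+\text{lower-order terms}
\end{equation}
with probability at least $1-2e^{-t}$.

We remove the Euclidean assumption and the restriction on $t$, allow $m$ to be as large as $N/32$, and control both tails. Let $\cR(\cH)$ be the Rademacher average of $\cH$ over $\lfloor N/(2m)\rfloor$ independent blocks. For every class $\cH$, all $t\ge1$ and $0<\eps\le1/2$, and $k=\lfloor\eps N\rfloor$, we show that with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:preview}
\begin{gathered}
\E Z_{N+k}-\Lambda\ \le\ Z_N\ \le\ \E Z_{N-k}+\Lambda,\\
\Lambda=\Big(\sqrt{m\sigma^2}+C\sqrt{\cR(\cH)}\Big)\sqrt{\frac{2tm}N}+\frac{Ctm}{\eps N}.
\end{gathered}
\end{equation}
The factor in parentheses can also be replaced by $\sqrt{8/7}$, however large the class is. If $\cR(\cH)\to0$ while $m\sigma^2$ and $\eps$ stay bounded away from zero, then $\Lambda$ is asymptotic to the Gaussian term of \eqref{eq:MY} in the whole range $1\le t=o(N/m)$. We also deduce a bound of the form \eqref{eq:MY} for arbitrary classes.

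In \eqref{eq:preview}, a change of the sample size takes the place of the usual factor $1+\eps$. For $m=1$ nothing is lost, because $\E Z_{N-k}\le\frac N{N-k}\E Z_N$. For large $m$ the distinction is essential. Whenever $\sqrt N\ll m\ll N$, there are classes for which $Z_N$ converges to a Bernoulli variable, and no constant multiple of $\E Z_N$ can serve as the centering.

The proof of the concentration inequality does not use chaining. We apply the entropy method while moving three parameters together: the argument of the Laplace transform, the sample size, and the weight of a jackknife variance term placed inside the supremum. Section \ref{sec:main} states the results and Section \ref{sec:appl} gives an application. The proofs are in the appendices.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line; constants with subscripts are fixed. We write $[n]=\{1,\ldots,n\}$ and $\E h=\E h(X_1,\ldots,X_m)$, and $a_N\ll b_N$ means $a_N/b_N\to0$. The $L_q$ norm of a random variable is $\|\cdot\|_q$. A superscript $-i$ on a statistic of $X_1,\ldots,X_n$ means that the statistic for sample size $n-1$ is computed from these observations with $X_i$ deleted.

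\section{Deviation inequalities for U-processes}\label{sec:main}

For $n>m$, define
\[
W_n(h)=\frac{n-1}m\sum_{i=1}^n\big(U_n(h)-U_n^{-i}(h)\big)^2 .
\]
Thus $\frac mnW_n(h)$ is the jackknife estimate of the variance of $U_n(h)$, and $W_n(h)$ estimates $m\var(h^{(1)}(X_1))$. When $m=1$, it is the sample variance. By Lemma \ref{lem:first} below, $W_n(h)\le n/(n-m)$. Given a bounded function $\mu:\cH\to\mathbb R$ and $\tau\in\mathbb R$, let
\[
F_n(\tau)=\sup_{h\in\cH}\big[U_n(h)-\mu(h)+\tau W_n(h)\big].
\]
We begin with a bound on the Laplace transform.

\begin{theorem}\label{thm:laplace}
There are absolute constants $c_1,C_1,C>0$ such that the following holds. Let $N\ge16m$, let $1\le k\le N/2$ be an integer, and let $0<\lambda\le c_1k/m$ and $|\tau|\le1$. Put
\[
\theta=\frac{\lambda m}{2N}\Big(1+C_1|\tau|+C_1\frac{\lambda m}k\Big).
\]
Then
\begin{align*}
\frac1\lambda\log\E e^{\lambda F_N(\tau)}&\le\E F_{N-k}(\tau+\theta)+\frac{Cm}N,\\
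-\frac1\lambda\log\E e^{-\lambda F_N(\tau)}&\ge\E F_{N+k}(\tau-\theta)-\frac{Cm}N.
\end{align*}
\end{theorem}

The case $\tau=0$ leads to our main result. Its variance parameter is
\[
w=\max_{N/2\le n\le3N/2}\ \E\sup_{h\in\cH}W_n(h),
\]
which never exceeds $8/7$ when $N\ge16m$.

\begin{theorem}\label{thm:main}
Let $N\ge16m$, $t\ge1$, $0<\eps\le1/2$ and $k=\lfloor\eps N\rfloor$. For every class $\cH$, each of the inequalities
\begin{align*}
Z_N&\le\E Z_{N-k}+\sqrt{\frac{2twm}N}+\frac{Ctm}{\eps N},\\
Z_N&\ge\E Z_{N+k}-\sqrt{\frac{2twm}N}-\frac{Ctm}{\eps N}
\end{align*}
holds with probability at least $1-e^{-t}$. The same is true if $\E h$ is replaced in the definition of $Z_n$ by $\int h\,dQ$, for any fixed probability measure $Q$ on $S^m$.
\end{theorem}

The condition $N\ge16m$ excludes nothing of interest, since otherwise the last term exceeds the trivial bound $Z_N\le2$.

Next we compare $w$ and $\E Z_n$ with their counterparts for the H\'ajek projection. Let $\nu=\lfloor N/(2m)\rfloor$, let $Y_1,\ldots,Y_\nu$ be i.i.d.\ with law $P^m$, and let $\epsilon_1,\ldots,\epsilon_\nu$ be independent random signs. For a class $\cG$ of kernels, set
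\[
\cR(\cG)=\E\sup_{g\in\cG}\Big|\frac1\nu\sum_{i=1}^\nu\epsilon_ig(Y_i)\Big|.
\]
Let $\cH_\delta=\{h-h':h,h'\in\cH,\ \|h-h'\|_{L_2(P^m)}\le\delta\}$, and let $\mathcal N(\delta)$ be the least size of a subset of $\cH$ that is a $\delta$-net in $L_2(P^m)$. Define the local complexity
\begin{equation}\label{eq:rho}
\rho=\inf_{\delta>0}\Big[\delta^2+\cR(\cH_\delta)+\frac mN\log\big(e\mathcal N(\delta)\big)\Big].
\end{equation}

\begin{theorem}\label{thm:hajek}
Let $N\ge32m$. For every class $\cH$:
\begin{enumerate}
\item[(a)] $\sqrt w\le\sqrt{m\sigma^2}+C\sqrt\rho$;
\item[(b)] $\E Z_n\le\E\sup_{h\in\cH}|L_n(h)|+C\rho$ for $N/2\le n\le3N/2$;
\item[(c)] $\rho\le C\big(\cR(\cH)+m/N\big)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} together with (a) and (c) gives \eqref{eq:preview}. Using (b), we also obtain an inequality of the form \eqref{eq:MY}.

\begin{corollary}\label{cor:hajek}
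Let $N\ge32m$, $t\ge1$ and $0<\eps\le1$. For every class $\cH$, with probability at least $1-e^{-t}$,
\[
Z_N\le(1+\eps)\,\E\sup_{h\in\cH}|L_N(h)|+\sqrt{m\sigma^2}\sqrt{\frac{2tm}N}+\frac{Ctm}{\eps N}+C\rho.
\]
\end{corollary}

\begin{remark}\label{rem:euclid}
Let $\cH$ be Euclidean with $Vm\le N$, and take $\delta^2=Vm/N$. The standard local maximal inequality \citep[Theorem 3.12]{Kol} gives $\cR(\cH_\delta)\le C(\delta\sqrt x+x)$ with $x=V\log(A/\delta)/\nu$. Hence
\[
\rho\le C\,\frac{Vm}N\log\frac{AN}{Vm}.
\]
For bounded $A$, this is negligible compared with $\sqrt{Vm/N}$ as soon as $Vm\ll N$. The two leading terms of \eqref{eq:MY} therefore persist for $\max(V,t)\,m\ll N$. We do not claim that the logarithm is necessary.
\end{remark}

The sequence $\E Z_n$ is nonincreasing and bounded, so it cannot be steep at many places. As a result, concentration around the mean itself holds for most sample sizes.

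\begin{corollary}\label{cor:most}
Let $M\ge16m$ be an integer and $0<\alpha<1$. For all but at most $\alpha M$ integers $N\in[M,2M]$, and for every $t\ge1$,
\[
|Z_N-\E Z_N|\le\Big(\sqrt w+C\sqrt{\alpha^{-1}\E Z_{\lceil M/2\rceil}}\Big)\sqrt{\frac{2tm}N}+\frac{Ctm}N
\]
with probability at least $1-2e^{-t}$.
\end{corollary}

The following examples show that the features which distinguish these bounds from the case $m=1$ are necessary.

\begin{proposition}\label{prop:lower}
In each of the following cases there are laws $P$ and finite classes $\cH$, possibly depending on $N$, with the stated behavior as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\sqrt N\ll m\ll N$ and $0<\alpha<1$, then $Z_N$ converges in law to a Bernoulli variable with mean $\alpha$.
\item[(b)] If $\max(m,\sqrt{2N})\le k\ll\sqrt{Nm}$, then $\liminf\Prob(Z_N\ge\E Z_{N-k}+cm/k)\ge1/2$.
\item[(c)] If $m=2$, then $\sigma=0$, $\E Z_n\le C/\sqrt N$ for $n\ge N/2$, and $\sqrt NZ_N$ converges in law to the absolute value of a standard normal variable.
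\item[(d)] If $m\ge2$ and $V\ge C$ are fixed, then $|\cH|\le e^V$, $\sigma=0$, and $\liminf\Prob(Z_N\ge cVm/N)\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{remark}
By (a), there is no constant $K\ge1$ such that
\[
Z_N\le K\big(\E Z_N+\sqrt{tm/N}+tm/N\big)
\]
always holds with probability $1-Ke^{-t}$: take $\alpha=1/(2K)$ and fix $t$ with $Ke^{-t}<\alpha$. In (b) we have $m/k\gg\sqrt{m/N}$, so in this range of $k$ and for fixed $t$ the last term of Theorem \ref{thm:main} has the optimal order. By (c), one cannot simply replace $w$ by $m\sigma^2$, even when $m=2$. Finally, the central limit theorem for a single kernel shows that the factor $2$ under the square root cannot be lowered.
\end{remark}

\begin{remark}
The class in (d) is Euclidean, so the bound in Remark \ref{rem:euclid} is optimal up to the logarithm. The lower-order terms printed in Theorem 2 of \citet{MY} are
\[
C\Big(\frac1\eps+\sqrt{\frac{Vm^2\log m}N}\Big)\frac{tm}N+\frac{CV}N\log^{3/2}m.
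\]
Part (d) with $V=m$ large, $t=2$ and $\eps=1$ shows that the last of these is too small, and that a term of order $Vm/N$ is needed. The cause appears to be a factor $\binom mj^{1/2}$ missing from the metric in their Theorem 1.
\end{remark}

\section{Statistical applications: subsampled ensembles in Banach spaces}\label{sec:appl}

Let $\mathcal A$ be a measurable symmetric map from $S^m$ to the unit ball of a separable Banach space. For instance, $\mathcal A$ may return a density with the $L_1$ norm, or a matrix with the operator norm. Let $\widehat{\mathcal A}$ be the average of $\mathcal A$ over all subsamples of size $m$ from $X_1,\ldots,X_N$. \citet{SBW} showed that such averaging is stable in Hilbert spaces regardless of dimension, while their guarantees for general norms depend on the complexity of the output space. Theorem \ref{thm:main} controls the sampling error of $\widehat{\mathcal A}$ in every norm.

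Let $\widehat{\mathcal A}'$ and $\widehat{\mathcal A}''$ be the same averages computed from two disjoint sets of $\lfloor N/2\rfloor$ observations.

\begin{theorem}\label{thm:split}
If $N\ge32m$ and $t\ge1$, then with probability at least $1-3e^{-t}$,
\[
\big\|\widehat{\mathcal A}-\E\mathcal A\big\|\le\big\|\widehat{\mathcal A}'-\widehat{\mathcal A}''\big\|+C\sqrt{\frac{tm}N}.
\]
\end{theorem}

For $m=1$, the first term on the right is the maximum discrepancy of \citet{BBL}. Their argument uses bounded differences, and for general $m$ it would give $m\sqrt{t/N}$ in place of $\sqrt{tm/N}$. Theorem \ref{thm:split} remains valid in situations such as Proposition \ref{prop:lower}(a), where the left-hand side does not concentrate.

\section{Conclusion and discussion}

The supremum of a bounded U-process of any order lies between its expectations at two nearby sample sizes, up to a sub-Gaussian error with the jackknife variance. No entropy condition is needed for this. The size of the class enters only when the expectation and the variance are compared with those of the H\'ajek projection. The scale $m\asymp\sqrt N$ is the threshold beyond which concentration around the mean can fail for general classes. We have not tracked the absolute constants in the lower-order terms, and unbounded kernels remain to be treated.

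\appendix

\section{Technical background}

\begin{lemma}[{\citealp[Theorem 6.6]{BLM}}]\label{lem:lsi}
Let $F$ be a bounded function of independent variables $X_1,\ldots,X_n$, and let $G_i$ be a bounded function of $(X_j)_{j\ne i}$. With $\phi(y)=e^y-y-1$, for all real $u$,
\[
u\,\E Fe^{uF}-\E e^{uF}\log\E e^{uF}\le\sum_{i=1}^n\E\big[e^{uF}\phi\big(u(G_i-F)\big)\big].
\]
\end{lemma}

The next lemma combines the averaging argument of \citet{H63} with the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT}.

\begin{lemma}\label{lem:sym}
Let $\cG$ be a countable class of symmetric kernels bounded by $2$, and let $n\ge\nu m$. Then
\[
\E\sup_{g\in\cG}|U_n(g)-\E g|\le2\cR(\cG),\qquad
\E\sup_{g\in\cG}|U_n(g^2)-\E g^2|\le16\cR(\cG).
\]
The same bounds hold with $U_n$ replaced by the average over $Y_1,\ldots,Y_\nu$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 5.3.3]{Tal}}]\label{lem:sud}
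If $z_1,\ldots,z_M\in[-1,1]^\nu$ have pairwise Euclidean distances at least $a$, then
\[
\E\max_{l\le M}\sum_{i=1}^\nu\epsilon_iz_{l,i}\ge c\min\big(a\sqrt{\log M},\,a^2\big).
\]
\end{lemma}

Let $h^{(j)}$ be the $j$th component in the decomposition of \citet{H48}, and let $\zeta_j=\binom mj\var(h^{(j)})$. By orthogonality,
\begin{equation}\label{eq:var}
\sum_{j=1}^m\zeta_j=\var(h)\le1,\qquad\var\,U_n(h)=\sum_{j=1}^m\zeta_j\binom mj\Big/\binom nj.
\end{equation}
We also use the identity $U_n=\frac1n\sum_iU_n^{-i}$. By convexity, it implies that $\E Z_n$ is nonincreasing in $n$.

\section{Proofs of the main results}

We first prove the results of Sections \ref{sec:main} and \ref{sec:appl}. The proofs of three auxiliary lemmas are postponed to Sections \ref{sec:deletion} and \ref{sec:rem}.

\subsection{Proof of Theorem \ref{thm:laplace}}

We need two deterministic facts about deleting an observation. Fix $X_1,\ldots,X_n$ and a kernel $h$, and write
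\[
p=\frac mn,\qquad a_i=U_n(h)-U_n^{-i}(h),\qquad D_i=W_n^{-i}(h)-W_n(h),\qquad\|a\|^2=\sum_ia_i^2.
\]
The first fact is essentially the stability bound for subsampled averages of \citet{SBW}. The second says that the jackknife variance is stable in the same sense, and that on average it does not decrease when a point is deleted.

\begin{lemma}\label{lem:first}
For $n>m$ and any bounded symmetric kernel $h$, we have $\sum_ia_i=0$, $|a_i|\le2p\|h\|_\infty$, and $W_n(h)\le U_n(h^2)/(1-p)$.
\end{lemma}

\begin{lemma}\label{lem:second}
If $n\ge8m$ and $|h|\le1$, then
\[
|D_i|\le Cp,\qquad0\le\sum_iD_i\le Cp,\qquad\sum_iD_i^2\le C(\|a\|^2+p^3).
\]
\end{lemma}

By bounded convergence, we may assume that $\cH$ is finite. Define
\[
\Phi_n(u,\tau)=\frac1u\log\E e^{uF_n(\tau)}\quad(u\ne0),\qquad\Phi_n(0,\tau)=\E F_n(\tau).
\]
The core of the proof is that one additional observation pays for a small increase of $u$. As in \citet{Bou}, we compare the supremum with its leave-one-out versions at the maximizer. Compensating terms inside the supremum were used for empirical processes by \citet{KR}. The new difficulty is that deleting a point may change the maximizer and raise the supremum by as much as $m/n$. We charge these increases to the difference $\Phi_{n-1}-\Phi_n$.

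\begin{lemma}\label{lem:step}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $n\ge8m$, $s>0$, $\eta:=nms\le c_0$, $|x|\le ns$, $|\tau|\le2$, and
\[
\frac{ms}2\big(1+C_0|\tau|+C_0\eta\big)\le\Delta\le\frac mn.
\]
Then
\[
\Phi_n\big(n(x+s),\tau\big)\le\Phi_{n-1}\big((n-1)x,\tau+\Delta\big)+\frac{Cm}{n^2}.
\]
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_0$, and $c_0$ is taken sufficiently small.

\emph{Step 1: increments.} Put
\[
F=F_n(\tau),\qquad G_i=F_n^{-i}(\tau+\Delta),\qquad\xi_i=G_i-F,\qquad T=\sum_i\xi_i^2.
\]
For each $h$, the expressions maximized in $G_i$ and in $F$ differ by $-a_i+\tau D_i+\Delta W_n^{-i}(h)$. Lemmas \ref{lem:first} and \ref{lem:second} and the bound $\Delta\le p$ therefore give $|\xi_i|\le Cp$.

Let $h^*$ be the first maximizer in $F$ for a fixed ordering of $\cH$. Set $W=W_n(h^*)$, $d_i=-a_i+\tau D_i$ evaluated at $h^*$, and $b_i=\xi_i-d_i$. A bar will denote the average over $i$. Testing the supremum $G_i$ at $h^*$ gives $b_i\ge\Delta W_n^{-i}(h^*)\ge0$. Since $\sum_ia_i=0$ and $0\le\sum_iD_i\le Cp$,
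\begin{equation}\label{eq:b}
\bar b\ge\Delta W,\qquad|\bar\xi-\bar b|\le Cp/n.
\end{equation}
By Lemma \ref{lem:second} and the Cauchy--Schwarz inequality,
\[
\sum_id_i^2\le(1+C|\tau|)\|a\|^2+Cp^3,\qquad\text{where}\quad\|a\|^2=\frac{mW}{n-1}\le pW+Cp^2.
\]
Moreover, $\xi_i^2-d_i^2=b_i(\xi_i+d_i)\le Cp\,b_i$. Hence
\begin{equation}\label{eq:T}
T\le(1+C|\tau|)\,pW+Cp^2+Cm\bar b.
\end{equation}

\emph{Step 2: changing the Laplace parameter.} Let $u_0=(n-1)x$ and $u_1=n(x+s)$. Then $u_1-u_0=ns+x\in[0,2ns]\subseteq[0,2\eta]$, and $|u|p\le2\eta$ for $u\in[u_0,u_1]$. Write $\E_u$ for expectation under the law with density $e^{uF}/\E e^{uF}$. Lemma \ref{lem:lsi} and the inequality $\phi(y)\le y^2e^{|y|}/2$ give, for nonzero $u\in[u_0,u_1]$,
\[
\partial_u\Phi_n(u,\tau)\le\frac1{u^2}\E_u\sum_i\phi(u\xi_i)\le\frac{1+C\eta}2\,\E_uT.
\]
The variable $F$ takes values in an interval of length $6$, so $\E_uT\le e^{12\eta}\E_{u_0}T$. Integrating over $u$, we get
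\begin{equation}\label{eq:up}
\Phi_n(u_1,\tau)-\Phi_n(u_0,\tau)\le\Big(\frac{ns+x}2+C\eta ns\Big)\E_{u_0}T.
\end{equation}

\emph{Step 3: changing the sample size.} Suppose that $u_0\ne0$. Each $G_i$ has the law of $F_{n-1}(\tau+\Delta)$, so
\[
\Phi_{n-1}(u_0,\tau+\Delta)-\Phi_n(u_0,\tau)=\frac{\log(1+u_0y)}{u_0},\qquad
y=\E_{u_0}\,\frac1n\sum_i\frac{e^{u_0\xi_i}-1}{u_0}.
\]
We have $|y|\le Cp$ and thus $|u_0y|\le C\eta\le1/2$. It follows that $u_0^{-1}\log(1+u_0y)\ge y-C\eta|y|$, for either sign of $u_0$. Since $|u_0\xi_i|\le C\eta$ and $|u_0|/n\le ns$, Taylor's formula gives
\[
\Big|y-\E_{u_0}\bar\xi-\frac{u_0}{2n}\E_{u_0}T\Big|\le C\eta ns\,\E_{u_0}T.
\]
Together with \eqref{eq:b}, this shows that $|y|\le\E_{u_0}\bar b+Cns\,\E_{u_0}T+Cp/n$. Also, $|u_0/n-x|\le s$ and $sT\le Csnp^2=C\eta p/n$. Combining these estimates,
\begin{equation}\label{eq:down}
\Phi_{n-1}(u_0,\tau+\Delta)-\Phi_n(u_0,\tau)\ge(1-C\eta)\E_{u_0}\bar b+\Big(\frac x2-C\eta ns\Big)\E_{u_0}T-\frac{Cp}n.
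\end{equation}
If $u_0=0$, the left-hand side equals $\E\bar\xi$, and \eqref{eq:down} follows directly from \eqref{eq:b}.

\emph{Step 4: comparison.} Subtract \eqref{eq:down} from \eqref{eq:up}. The terms containing $x$ cancel. Now insert \eqref{eq:T}, using $nsp=ms$, $nsm=\eta$ and $nsp^2=\eta p/n$. This gives
\[
\Phi_n(u_1,\tau)-\Phi_{n-1}(u_0,\tau+\Delta)\le\frac{ms}2(1+C|\tau|+C\eta)\E_{u_0}W-(1-C\eta)\E_{u_0}\bar b+\frac{Cp}n.
\]
With this last constant $C\ge1$, choose $c_0\le1/(2C)$ and $C_0=4C$. Then
\[
(1-C\eta)(1+C_0|\tau|+C_0\eta)\ge1+C|\tau|+C\eta.
\]
Since $\bar b\ge\Delta W$, the first two terms have a nonpositive sum.
\end{proof}

It remains to iterate the lemma. Set $C_1=3C_0$ and $c_1=\min\{c_0/2,1/(3C_1)\}$, and let
\[
\eta_0=\frac{\lambda m}k\le c_1,\qquad s=\frac\lambda{Nk},\qquad\Delta=\frac\theta k=\frac{ms}2(1+C_1|\tau|+C_1\eta_0).
\]
As $k\le N/2$, we have $\theta\le(|\tau|+\eta_0)/3$. Hence every $\tau'$ with $|\tau'-\tau|\le\theta$ satisfies $|\tau'|\le\min(2,2|\tau|+\eta_0)$. For $N/2\le n\le3N/2$ we also have $nms\le2\eta_0$ and $\Delta\le1/(2N)\le m/n$. So Lemma \ref{lem:step} applies for all such $n$ and $\tau'$ and all $|x|\le ks$. Consequently, each of the two sequences
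\[
\Phi_{N-k+j}\big((N-k+j)js,\ \tau+(k-j)\Delta\big),\qquad
\Phi_{N+j}\big(-(N+j)(k-j)s,\ \tau-j\Delta\big),
\]
indexed by $j=0,\ldots,k$, increases by at most $Cm/N^2$ at each step. The first runs from $\E F_{N-k}(\tau+\theta)$ to $\Phi_N(\lambda,\tau)$. The second runs from $\Phi_N(-\lambda,\tau)$ to $\E F_{N+k}(\tau-\theta)$. This proves both inequalities. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $\eps N<1$, the claim follows from $0\le Z_n\le2$. Otherwise $k\ge\eps N/2$. Apply Theorem \ref{thm:laplace} to $\cH\cup(-\cH)$ with $\tau=0$ and $\mu(h)=\E h$, or $\mu(h)=\int h\,dQ$. Then
\[
F_N(0)=Z_N,\qquad\E F_{N-k}(\theta)\le\E Z_{N-k}+\theta w,\qquad\E F_{N+k}(-\theta)\ge\E Z_{N+k}-\theta w.
\]
Put $v=wm/N$. By Markov's inequality, each of $Z_N-\E Z_{N-k}$ and $\E Z_{N+k}-Z_N$ is at most
\[
\frac t\lambda+\frac{\lambda v}2+\frac{C_1\lambda^2vm}{2k}+\frac{Cm}N
\]
with probability at least $1-e^{-t}$. Take $\lambda=\min\{\sqrt{2t/v},\,c_1k/m\}$. Then $t/\lambda\le\sqrt{tv/2}+tm/(c_1k)$ and $\lambda^2v\le2t$. The last display is therefore at most $\sqrt{2tv}+Ctm/k$. \qed

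\subsection{Proof of Theorem \ref{thm:hajek}}

In this proof $p=m/N$ and $N/2\le n\le3N/2$. Taking $\delta=2$ in \eqref{eq:rho} shows that $\rho\le7$, and clearly $\rho\ge p$. For (a) and (b), fix a $\delta$ at which the bracket in \eqref{eq:rho} is at most $2\rho$. Let $\cH_0\subseteq\cH$ be a smallest $\delta$-net and let $H=\log(e|\cH_0|)$, so that $pH\le2\rho$.

\emph{Part (a).} We first compute the mean of the jackknife, as in \citet{ES}. The statistic $U_n(h)$ is the conditional expectation of $U_n^{-i}(h)$ given the unordered sample. Hence $\E a_i^2=\var\,U_{n-1}(h)-\var\,U_n(h)$, and \eqref{eq:var} gives
\begin{equation}\label{eq:EW}
\E W_n(h)=\sum_{j=1}^m\frac{n(n-1)j}{m(n-j)}\,\frac{\binom mj}{\binom nj}\,\zeta_j\le m\sigma^2+\frac{4m}n.
\end{equation}
Indeed, the coefficient of $\zeta_1$ equals $1$, and that of $\zeta_j$ is at most $2j(m/n)^{j-1}\le4m/n$ for $j\ge2$. This computation is valid for all $n\ge2m$.

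Apply Theorem \ref{thm:laplace} at sample size $n$, with $k=\lfloor n/2\rfloor$ and $\tau=1$, to each of the classes $\{h\}$ and $\{-h\}$. By \eqref{eq:EW}, for $0<\lambda\le c/p$,
\[
\frac1\lambda\log\E e^{\lambda W_n(h)\pm\lambda(U_n(h)-\E h)}\le(1+C\lambda p)\,m\sigma^2+Cp.
\]
Since $\cosh\ge1$, the same bound holds for $\lambda^{-1}\log\E e^{\lambda W_n(h)}$. Summing the exponential moments over $\cH_0$ and optimizing over $\lambda$, we find
\[
\E\max_{h\in\cH_0}W_n(h)\le\inf_{0<\lambda\le c/p}\Big[(1+C\lambda p)m\sigma^2+Cp+\frac H\lambda\Big]\le\Big(\sqrt{m\sigma^2}+C\sqrt{pH}\Big)^2.
\]
By Lemmas \ref{lem:first} and \ref{lem:sym},
\[
\E\sup_{g\in\cH_\delta}W_n(g)\le2\,\E\sup_{g\in\cH_\delta}U_n(g^2)\le2\delta^2+32\cR(\cH_\delta)\le C\rho.
\]
The map $h\mapsto\sqrt{W_n(h)}$ is a seminorm and $\cH\subseteq\cH_0+\cH_\delta$. Minkowski's inequality now gives (a).

\emph{Part (b).} We use a bound for a single kernel. It is a version for bounded kernels of the estimates of \citet{RS}.

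\begin{lemma}\label{lem:rem}
Let $|h|\le1$, $n\ge m$, $q\ge2$ and $x=qm/n$. Then
\[
\|U_n(h)-\E h-L_n(h)\|_q\le C(x+x^{3/2}).
\]
\end{lemma}

Take $q=2H$. Since $|\cH_0|^{1/q}\le e$ and $pH\le14$, the lemma gives
\[
\E\max_{h\in\cH_0}|U_n(h)-\E h-L_n(h)|\le CpH.
\]
Using $\cH\subseteq\cH_0+\cH_\delta$ and Lemma \ref{lem:sym}, we conclude that
\[
\E Z_n\le\E\sup_{h\in\cH}|L_n(h)|+CpH+2\cR(\cH_\delta).
\]

\emph{Part (c).} Write $\cR=\cR(\cH)$, and now let $\delta^2=K(\cR+p)$ with an absolute constant $K\ge128$ to be chosen. Suppose that $h_1,\ldots,h_M\in\cH$ have pairwise $L_2(P^m)$ distances greater than $\delta$. Apply Lemma \ref{lem:sym} to $\cH-\cH$, and then Markov's inequality. With probability at least $1/2$, for all $l\ne l'$,
\[
\frac1\nu\sum_{i=1}^\nu(h_l-h_{l'})^2(Y_i)\ge\delta^2-64\cR\ge\frac{\delta^2}2.
\]
Lemma \ref{lem:sud}, applied conditionally on this event, yields $\cR\ge c\min\big(\delta\sqrt{\nu^{-1}\log M},\,\delta^2\big)$. If $K\ge2/c$, then $c\delta^2>\cR$, so $\log M\le C\nu\cR^2/\delta^2\le C\nu\cR$. A maximal separated set is a net, and therefore $p\log\mathcal N(\delta)\le C\cR$. Finally, $\cR(\cH_\delta)\le2\cR$. Substituting these bounds into \eqref{eq:rho} proves (c). \qed

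\subsection{Proofs of Corollaries \ref{cor:hajek} and \ref{cor:most}}

For Corollary \ref{cor:hajek}, apply Theorem \ref{thm:main} with $\eps/2$ in place of $\eps$, followed by Theorem \ref{thm:hajek}(a) and (b). The cross term satisfies $\sqrt{\rho tm/N}\le\rho+tm/N$. The variables $h^{(1)}(X_i)$ are independent and centered, so by Jensen's inequality
\[
\E\sup_{h\in\cH}|L_{N-k}(h)|\le\frac N{N-k}\,\E\sup_{h\in\cH}|L_N(h)|\le(1+\eps)\,\E\sup_{h\in\cH}|L_N(h)|.
\]

For Corollary \ref{cor:most}, let $B=\E Z_{\lceil M/2\rceil}$, which we may assume to be positive. Put $f(n)=\E Z_n-\E Z_{n+1}$ for $n\ge\lceil M/2\rceil$, and $f(n)=0$ otherwise. Then $f\ge0$ and $\sum_nf(n)\le B$. By the Hardy--Littlewood maximal inequality on $\mathbb Z$, at most $3B/y$ integers $N$ satisfy
\[
\sup_{k\ge0}\frac1{2k+1}\sum_{|n-N|\le k}f(n)>y.
\]
Take $y=3B/(\alpha M)$. For every other $N\in[M,2M]$ and every $k=\lfloor\eps N\rfloor$ with $\eps\le1/2$,
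\[
\E Z_{N-k}-\E Z_{N+k}\le3ky\le18\eps B/\alpha.
\]
Since $\E Z_N$ lies between these two expectations, Theorem \ref{thm:main} gives
\[
|Z_N-\E Z_N|\le\sqrt{\frac{2twm}N}+\frac{18\eps B}\alpha+\frac{Ctm}{\eps N}
\]
with probability at least $1-2e^{-t}$. Choose $\eps=\min\{1/2,\sqrt{\alpha tm/(NB)}\}$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

\emph{Parts (a) and (b).} Let $0<\pi\le1/2$ with $v^2:=N\pi(1-\pi)\to\infty$, and fix $z\in\mathbb R$. Let $X_1=0$ with probability $1-\pi$, and let $X_1$ be uniform on $[N^3]$ otherwise. With $M=\lfloor N\pi+zv\rfloor$, take the kernels
\[
h_B(x_1,\ldots,x_m)=\prod_{i=1}^mI\{x_i\in B\cup\{0\}\},\qquad B\subseteq[N^3],\ |B|\le M.
\]
Put $\beta=(1-\pi)^m$; in both cases we will have $\beta\to0$. For large $N$, $\beta\le\E h_B\le\beta+1/N$, and so $Z_n\le1-\beta$ for all $n$.

Let $K_n$ be the number of nonzero values among $X_1,\ldots,X_n$. If $K_N\le M$, some $B$ contains all the nonzero observations, so
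\begin{equation}\label{eq:ex1}
Z_N\ge1-\beta-1/N.
\end{equation}
With probability at least $1-1/N$, the nonzero values among $X_1,\ldots,X_N$ are distinct. On this event and for $n\le N$, each set $B\cup\{0\}$ misses at least $(K_n-M)_+$ of the first $n$ observations, whence
\begin{equation}\label{eq:ex2}
Z_n\le\max\big\{e^{-(K_n-M)_+m/N}-\beta,\ \beta+1/N\big\}.
\end{equation}

For (a), take $\pi=1/2$ and let $z$ be the $\alpha$-quantile of the standard normal law. Then $(K_N-M)/v$ has a nondegenerate normal limit, $\Prob(K_N\le M)\to\alpha$, and $vm/N\to\infty$. The claim follows from \eqref{eq:ex1} and \eqref{eq:ex2}.

For (b), take $\pi=N/k^2$ and $z=0$. The assumptions imply $k\ll N$ and $\pi m\to\infty$. Also $v\le N/k=k\pi\le\sqrt2\,v$. By the central limit theorem, $\Prob(K_{N-k}\ge M+v)\ge c$ for large $N$. Since $m\le k$, we have $e^{-vm/N}\le1-m/(3k)$. Thus \eqref{eq:ex2} gives $\E Z_{N-k}\le1-\beta-cm/k$. On the other hand, \eqref{eq:ex1} holds with probability at least $1/2-o(1)$, and $1/N\ll m/k$.

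\emph{Part (c).} Let $X_i=(\xi_i,\omega_i)$, where $\xi_i$ is a random sign and $\omega_i$ is independent and uniform on $[N^3]$. For $f:[N^3]\to\{-1,1\}$, let $h_f(X_1,X_2)=\xi_1\xi_2(f(\omega_1)+f(\omega_2))/2$. Then $\E h_f=0$, $\sigma=0$, and
\[
n(n-1)U_n(h_f)=\Big(\sum_{i\le n}\xi_i\Big)\sum_{j\le n}\xi_jf(\omega_j)-\sum_{j\le n}f(\omega_j).
\]
Hence $Z_n\le(|\sum_{i\le n}\xi_i|+1)/(n-1)$. With probability tending to one, $\omega_1,\ldots,\omega_N$ are distinct, and then the choice $f(\omega_j)=\xi_j$ gives $Z_N\ge|\sum_{i\le N}\xi_i|/N$. Both claims follow.

\emph{Part (d).} Let $X_1$ be uniform on $\{-1,1\}^M$ with $M=\lfloor e^V\rfloor$. Put $y=m^{-1/2}$ and $h_l(x_1,\ldots,x_m)=\cos(y\sum_jx_{j,l})$ for $l\le M$. This is the real part of $\prod_j(\cos y+\mathrm ix_{j,l}\sin y)$, so $h_l^{(1)}=0$ and
\[
\binom m2h_l^{(2)}(x_1,x_2)=-\kappa\,x_{1,l}x_{2,l},\qquad\kappa=\binom m2\cos^{m-2}y\,\sin^2y\ge cm.
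\]
By \eqref{eq:var}, the components of order three and higher have variance $O(N^{-3})$. Therefore $NZ_N$ converges in law to $\kappa\max_{l\le M}|g_l^2-1|$, where the $g_l$ are independent standard normal variables. This maximum exceeds $V$ with probability tending to one as $V\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:split}}

We may assume that $tm\le N$. Let $\cH=\{\varphi\circ\mathcal A\}$, where $\varphi$ ranges over a countable norming subset of the dual unit ball. Then $Z_N=\|\widehat{\mathcal A}-\E\mathcal A\|$. Put $n=\lfloor N/2\rfloor\ge16m$, $n'=n+\lfloor n/2\rfloor\le3N/4$, and $\Lambda=C\sqrt{tm/N}$. Each of the following holds with probability at least $1-e^{-t}$:
\begin{align*}
Z_N&\le\E Z_{n'}+\Lambda,\\
\E Z_{n'}&\le\|\widehat{\mathcal A}''-\E\mathcal A\|+\Lambda,\\
\|\widehat{\mathcal A}''-\E\mathcal A\|&\le\|\widehat{\mathcal A}'-\widehat{\mathcal A}''\|+\Lambda.
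\end{align*}
The first follows from the upper bound of Theorem \ref{thm:main} with $\eps=1/4$ and the monotonicity of $\E Z_n$. The second is the lower bound at sample size $n$ with $\eps=1/2$. For the third, condition on the second half of the sample, and let $Q$ be the uniform law on its subsamples of size $m$. Apply the same lower bound to the first half with this $Q$. By Jensen's inequality, the expectation in that bound is at least $\sup_h|\E h-\int h\,dQ|=\|\E\mathcal A-\widehat{\mathcal A}''\|$. Adding the three inequalities completes the proof. \qed

\subsection{Proofs of Lemmas \ref{lem:first} and \ref{lem:second}}\label{sec:deletion}

Here the sample is fixed, and probabilities refer to a uniformly random $m$-element set $J\subseteq[n]$. Let $g(J)=h(X_j,\,j\in J)$ and $u=\E g$, so that $a_i=u-\E[g\mid i\notin J]$.

\begin{proof}[Proof of Lemma \ref{lem:first}]
The identity $U_n=\frac1n\sum_iU_n^{-i}$ gives $\sum_ia_i=0$. The second claim follows from $a_i=p(\E[g\mid i\in J]-\E[g\mid i\notin J])$. The same formula shows that the covariance of $g$ and $I\{i\in J\}$ is $(1-p)a_i$. For $\ell=\sum_{i\in J}a_i$ we thus have
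\[
\E\ell=0,\qquad\E g\ell=(1-p)\|a\|^2,\qquad\E\ell^2=\frac{m(1-p)}{n-1}\|a\|^2.
\]
The inequality $(\E g\ell)^2\le\E g^2\,\E\ell^2$ gives the third claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Let $\gamma=(n-1)/(n-2)$ and $u_{ij}=\E[g\mid i,j\notin J]$. Define a symmetric matrix $r$ by $r_{ii}=0$ and
\[
r_{ij}=u_{ij}-u+\gamma(a_i+a_j),\qquad i\ne j.
\]
The average of $u_{ij}$ over $j\ne i$ is $u-a_i$, so every row $r_i$ sums to zero. Fix $i$. The leave-one-out increments of the sample without $X_i$ are
\begin{equation}\label{eq:ai}
a^i_j=(u-a_i)-u_{ij}=\gamma\tilde a_j-r_{ij},\qquad\tilde a_j=a_j+\frac{a_i}{n-1},\qquad j\ne i.
\end{equation}
We have $\|\tilde a\|^2=\|a\|^2-\frac n{n-1}a_i^2$ and $\sum_{j\ne i}\tilde a_jr_{ij}=(ra)_i$. Substituting into $mD_i=(n-2)\|a^i\|^2-(n-1)\|a\|^2$ yields
\begin{equation}\label{eq:D}
mD_i=\gamma\big(\|a\|^2-na_i^2\big)-2(n-1)(ra)_i+(n-2)\|r_i\|^2.
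\end{equation}
We claim that
\begin{equation}\label{eq:r}
\|r\|_F^2:=\sum_{i,j}r_{ij}^2\le8p^2,\qquad\|r_i\|^2\le Cp^3.
\end{equation}

For the first bound, let $q=\sum_{i,j\in J}r_{ij}$. Since the row and column sums vanish, also $q=\sum_{i,j\notin J}r_{ij}$, and
\[
\E gq=\Prob(1,2\notin J)\sum_{i\ne j}r_{ij}u_{ij}=\Prob(1,2\notin J)\|r\|_F^2\ge\tfrac12\|r\|_F^2.
\]
The sums of $r_{ij}r_{i'j'}$ over pairs sharing two, one and no indices are $2\|r\|_F^2$, $-4\|r\|_F^2$ and $2\|r\|_F^2$, respectively. With $\pi_l=\Prob([l]\subseteq J)$, this gives
\[
\E q^2=2(\pi_2-2\pi_3+\pi_4)\|r\|_F^2\le2p^2\|r\|_F^2.
\]
The first bound follows from $(\E gq)^2\le\E q^2$.

For the second bound, let $p'=m/(n-1)$. For $j\ne i$,
\[
u-a_j=p'\,\E[g\mid i\in J,\ j\notin J]+(1-p')u_{ij}.
\]
Subtracting this identity from its average over $j\ne i$ gives $\tilde a=p'e+(1-p')a^i$. Here $e$ is the vector of leave-one-out increments for the kernel $h(X_i,\cdot)$ of order $m-1$ on the sample without $X_i$, and $e=0$ if $m=1$. By \eqref{eq:ai},
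\[
r_i=(\gamma-1)\tilde a+p'(e-a^i).
\]
Lemma \ref{lem:first} bounds the norms of $\tilde a$, $e$ and $a^i$ by $C\sqrt p$, while $\gamma-1$ and $p'$ are at most $Cp$. This proves \eqref{eq:r}.

Now use \eqref{eq:D} and \eqref{eq:r} together with $|a_i|\le2p$ and $\|a\|^2\le Cp$. First, $m|D_i|\le C(p+np^2)$, so $|D_i|\le Cp$. Second, the first two terms of \eqref{eq:D} sum to zero over $i$, so $\sum_iD_i=(n-2)\|r\|_F^2/m\in[0,8p]$. Third,
\[
\sum_iD_i^2\le\frac C{p^2}\Big(\sum_ia_i^4+\|r\|_F^2\|a\|^2+\sum_i\|r_i\|^4\Big)\le C(\|a\|^2+p^3).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:rem}}\label{sec:rem}

For $B\subseteq[m]$, let $h_B=\E[h\mid X_i,\,i\in B]-\E h$. Split $[m]$ into two parts whose sizes differ by at most one, and continue splitting until only singletons remain. For each split $B=B'\cup B''$, put $g_B=h_B-h_{B'}-h_{B''}$. These functions telescope:
\[
h-\E h-\sum_{i=1}^mh^{(1)}(X_i)=\sum_Bg_B.
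\]
Hence $U_n(h)-\E h-L_n(h)=\sum_B\Gamma_B$, where $\Gamma_B$ is the average of $g_B$ over all ordered tuples of $|B|$ distinct indices from $[n]$. At depth $l\ge0$ there are at most $2^l$ splits, each with $|B|\le2^{1-l}m$. The function $g_B$ is bounded by $4$ and has conditional mean zero given either of its two blocks. By orthogonality,
\[
\E g_B^2\le\sum_{j\ge2}\zeta_j\binom{|B|}j\Big/\binom mj\le(|B|/m)^2.
\]

Let $K=\lfloor n/|B|\rfloor$. As in Lemma 2.3 of \citet{RS}, averaging over permutations of the sample represents $\Gamma_B$ as a mean of variables distributed as $K^{-2}\sum_{i,j\le K}g_B(Y_i',Y_j'')$. Here the $Y_i'$ and $Y_j''$ are independent blocks of sizes $|B'|$ and $|B''|$. Symmetrize in both indices, and apply Khintchine's inequality in each index together with Minkowski's inequality. This gives
\[
\|\Gamma_B\|_q\le\frac{4q}K\,\Big\|\frac1{K^2}\sum_{i,j\le K}g_B^2(Y_i',Y_j'')\Big\|_{q/2}^{1/2}.
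\]
Grouping the terms by the value of $j-i$ modulo $K$ writes the double average as a mean of $K$ averages, each of $K$ i.i.d.\ variables in $[0,16]$. By Bernstein's inequality, its $L_{q/2}$ norm is at most $C(\E g_B^2+q/K)$. At depth $l$ we have $q/K\le4x2^{-l}$, so
\[
\sum_B\|\Gamma_B\|_q\le C\sum_{l\ge0}2^l\cdot x2^{-l}\big(2^{-l}+\sqrt{x2^{-l}}\big)\le C(x+x^{3/2}).
\]
This completes the proof. \qed

\end{document}
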